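\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}_b}
\newcommand{\C}{\mathsf{C}}
\newcommand{\Sk}{\mathsf{S}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

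\title[Sharp smoothing under drift uncertainty]{Sharp Smoothing for Elliptic Diffusions \\ with Uncertain Drift: Logarithms and Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much regularity is produced by the sublinear semigroup of a uniformly elliptic diffusion with uncertain drift, certain volatility and \(C^2_b\) coefficients. At positive times the Hessian of the value function is log-Lipschitz in space, and we compute the coefficient of the logarithm at every point. Suppose that the drift is an affine function of a parameter in a convex polytope, and that this function is injective at one point of the state space at least. Then the Hessian is Lipschitz for all bounded Borel data and all positive times if and only if the polytope is a zonotope. For Brownian motion with drift in an arbitrary compact convex set, we characterize both the Lipschitz property and the occurrence of the logarithm. In dimension at least three we construct symmetric drift sets, arbitrarily close to a ball, for which no non-negative, non-zero test function has a locally Lipschitz Hessian at any positive time.
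\end{abstract}

\maketitle

\section{Introduction}

A \emph{diffusion with uncertain drift and certain volatility} is given by a set \(\cR(x)\) of laws on \(C(\bR_+;\bR^d)\) for each \(x \in \bR^d\). Under these laws the canonical process \(X\) starts at \(x\) and has diffusion matrix \(a(X)\), while its drift may be any adapted selection from \(\{b(f,X) \colon f \in F\}\). The worst-case expectations
\begin{equation}\label{eq: T}
T_t(\psi)(x) := \sup_{P \in \cR(x)} E^P\big[\psi(X_t)\big]
\end{equation}
form a sublinear semigroup, whose Kolmogorov equation reads
\begin{equation}\label{eq: PDE}
\partial_t v = \tfrac12 \tr\big[a \nabla^2 v\big] + H(x,\nabla v), \qquad H(x,p) := \max_{f \in F}\, \langle b(f,x),p\rangle.
\end{equation}

Criens and Niemann \cite{CN}, extending their one-dimensional work \cite{CN1d}, found that this semigroup is smoothing. For compact \(F\), bounded continuous coefficients, convex drift sets and uniformly elliptic \(a\), each \(T_t\) with \(t>0\) turns bounded upper semicontinuous functions into uniformly continuous ones. H\"older estimates for measurable coefficients were later given in \cite{C24}. We ask where this smoothing effect ends. Rough coefficients restrict it already in the linear case, see \cite[Example~5.2]{Ruf}. To isolate the restriction that comes from the uncertainty, we take coefficients of class \(C^2_b\) in space. Linear parabolic theory then gives \(T_t(\psi) \in C^{2,\alpha}\) for every \(\alpha<1\). It leaves the endpoint \(C^{2,1}\) undecided, because \(H\) is only Lipschitz.

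In this note we show that the endpoint depends on the \emph{shape} of the uncertainty set. Theorem~\ref{thm: expansion} states that \(u = T_t(\psi)\) satisfies, at every point \(x\),
\[
\nabla^2 u(x+y) - \nabla^2 u(x) = 2\log(1/|y|)\, \Sk[y] + o\big(|y|\log(1/|y|)\big),
\]
where \(\Sk\) is an explicit tensor that measures the asymmetry of the set of optimal drifts at \(x\). Now let \(b(f,x) = b_0(x) + B(x)f\), where \(B(x_0)\) is injective for some \(x_0\) and \(F\) is a convex polytope. We prove that
\begin{center}
\emph{all \(T_t\), \(t>0\), map bounded Borel functions into \(C^{2,1}\) if and only if \(F\) is a zonotope,}
\end{center}
that is, a sum of segments (Corollary~\ref{cor: zonotope}). Thus the Hessian is Lipschitz exactly when the uncertainty splits into scalar uncertainties that vary independently. For all other polytopes the logarithm is attained, at each sufficiently small time, on an open set of data.

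For Brownian motion with drift in a compact convex set \(F\), we obtain complete criteria at every positive time (Theorem~\ref{thm: BM}). For instance, the Hessian is Lipschitz if \(F\) is a Euclidean ball or a cube, the latter being the \(\kappa\)-ignorance model of \cite{CE}. This fails for a triangle and for an octahedron. Smoothing into \(C^3\) holds only if \(F\) is a point. If \(d \geq 3\), an arbitrarily small symmetric enlargement of \(F\) destroys \(C^{2,1}\) regularity for \emph{all} non-negative, non-zero test functions and \emph{all} positive times (Theorem~\ref{thm: dense}).

The \(C^{2,1}\) question has been studied for Bellman equations whose second order part is controlled. Caffarelli, De Silva and Savin \cite{CDS} proved \(C^{2,1}\) regularity for two constant coefficient elliptic operators in the plane. Counterexamples are due to Caffarelli and Stefanelli \cite{CS} in the parabolic case and to Fern\'andez-Real \cite{FR} in the elliptic case. These examples are self-similar or homogeneous solutions and need a nonlinearity in the Hessian, which \eqref{eq: PDE} does not have. We are not aware of an earlier counterexample or criterion for pure drift uncertainty. One derivative lower, the equation \(\Delta u = f(x,u)\) poses an analogous problem. Andersson and Weiss \cite{AW} found a solution outside \(C^{1,1}\) for a discontinuous \(f\), and Indrei, Minne and Nurbekyan \cite[Theorem~1.1]{IMN} derived \(C^{1,1}\) bounds by freezing the nonlinearity. Our Lemma~\ref{lem: freezing} uses the same idea of freezing. Lemma~\ref{lem: rigidity} is the degree three case of a theorem of Schneider and Schuster \cite{SS}, which strengthens one of Alesker \cite{Al}; we include a short proof.

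\section{Main Results}

\subsection{The Setting}
We use the framework of \cite{CN}. Let \(\bS^d\) and \(\bS^d_{++}\) be the sets of symmetric and of symmetric positive definite \(d \times d\) matrices. We fix a non-empty metrizable space \(F\) and coefficients \(b \colon F \times \bR^d \to \bR^d\) and \(a \colon \bR^d \to \bS^d_{++}\).

\begin{condition}\label{cond: basic}
\quad
\begin{enumerate}
\item[\textup{(i)}] The space \(F\) is compact.
\item[\textup{(ii)}] The functions \(b\) and \(a\) have two derivatives in \(x\). They and these derivatives are bounded and jointly continuous.
\item[\textup{(iii)}] The smallest eigenvalue of \(a\) is bounded away from zero.
\end{enumerate}
\end{condition}

A law \(P\) belongs to \(\cR(x)\) if, under \(P\), the canonical process is a semimartingale with \(X_0 = x\) whose characteristics have Lebesgue densities in \(\{(b(f,X_t),a(X_t)) \colon f \in F\}\), \((dt \otimes P)\)-almost everywhere. We define \(T_t\) by \eqref{eq: T} on the space \(\cB\) of bounded Borel functions on \(\bR^d\).

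The Euclidean norm of a vector or tensor is denoted by \(|\cdot|\), and \(S[y]\) is the contraction of a symmetric tensor \(S\) with a vector \(y\). For \(c \in \bS^d_{++}\), let \(\gamma_c\) be the centered Gaussian density with covariance \(c\). All convex sets below are non-empty. A compact convex set \(L\) has the support function \(h_L(p) := \max_{l \in L} \langle l,p\rangle\) and the \emph{exposed faces}
\[
L^p := \{l \in L \colon \langle l,p\rangle = h_L(p)\}.
\]
We allow \(p=0\), so that \(L\) is one of its own exposed faces. We call \(L\) \emph{centrally symmetric} if \(-L\) is a translate of \(L\).

\subsection{The Modulus of Continuity of the Hessian}

\begin{definition}
The \emph{skewness} of a compact convex set \(L \subset \bR^d\) relative to \(c \in \bS^d_{++}\) is the tensor
\[
\Sk_c(L) := \nabla^3(\gamma_c * h_L)(0).
\]
A point \(x\) is a \emph{logarithmic point} of a function \(u \in C^2(\bR^d)\) if
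\[
\limsup_{y \to 0} \frac{|\nabla^2u(x+y) - \nabla^2u(x)|}{|y|\log(1/|y|)} > 0.
\]
\end{definition}

Translating \(L\) adds a linear function to \(h_L\) and does not change \(\Sk_c(L)\). In particular, centrally symmetric sets have skewness zero. For \(u \in C^2(\bR^d)\), we set
\[
L(u,x) := \conv\Big\{ \nabla_x \langle b(f,x),\nabla u(x)\rangle \colon f \in F,\ \langle b(f,x),\nabla u(x)\rangle = H(x,\nabla u(x))\Big\}.
\]

\begin{theorem}\label{thm: expansion}
Assume Condition~\ref{cond: basic} and let \(t>0\). There is a constant \(\C\) such that, for every \(\psi \in \cB\), the function \(u = T_t(\psi)\) belongs to \(C^2_b\) and
\begin{equation}\label{eq: loglip}
|\nabla^2u(x+y) - \nabla^2u(x)| \leq \C \|\psi\|_\infty\, |y|\big(1+\log(1/|y|)\big), \qquad x \in \bR^d,\ 0<|y|\leq 1.
\end{equation}
Moreover, for every \(x \in \bR^d\), as \(y \to 0\),
\begin{equation}\label{eq: expansion}
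\nabla^2u(x+y) - \nabla^2u(x) = 2\log(1/|y|)\, \Sk_{a(x)}\big(L(u,x)\big)[y] + o\big(|y|\log(1/|y|)\big).
\end{equation}
Hence \(x\) is a logarithmic point of \(u\) if and only if \(\Sk_{a(x)}(L(u,x)) \neq 0\).
\end{theorem}

The upper bound \eqref{eq: loglip} is the familiar endpoint form of Schauder's estimate. The remaining results say when it can be improved.

\subsection{Lipschitz Hessians and Zonotopes}

\begin{definition}
The semigroup is \emph{\(C^{2,1}\)--smoothing} if for every \(t>0\) there is a constant \(\C\) such that \(\nabla^2 T_t(\psi)\) is Lipschitz with constant \(\C\|\psi\|_\infty\) for all \(\psi \in \cB\).
\end{definition}

\begin{condition}[Affine Uncertainty]\label{cond: affine}
The set \(F\) is a convex subset of \(\bR^m\) and \(b(f,x) = b_0(x) + B(x)f\) with \(b_0 \in C^2_b(\bR^d;\bR^d)\) and \(B \in C^2_b(\bR^d;\bR^{d\times m})\).
\end{condition}

A compact convex set \(F \subset \bR^m\) is a \emph{zonoid} if
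\begin{equation}\label{eq: zonoid}
h_F(\xi) = \langle f_0,\xi\rangle + \int |\langle e,\xi\rangle|\,\mu(de), \qquad \xi \in \bR^m,
\end{equation}
for a vector \(f_0\) and a finite measure \(\mu\) on the unit sphere. It is a \emph{zonotope} if \(\mu\) can be chosen with finite support, that is, if \(F\) is a finite Minkowski sum of segments.

\begin{theorem}\label{thm: affine}
Assume Conditions~\ref{cond: basic} and \ref{cond: affine}.
\begin{enumerate}
\item[\textup{(i)}] If \(F\) is a zonoid, then the semigroup is \(C^{2,1}\)--smoothing.
\item[\textup{(ii)}] Suppose that \(B(x_0)\) is injective for some \(x_0\) and that some exposed face of \(F\) is not centrally symmetric. Then there are \(\psi_0 \in C_c^\infty\) and \(t_0>0\) with the following property. For each \(t \in (0,t_0)\) there is a \(\delta>0\) such that \(T_t(\psi)\) has a logarithmic point whenever \(\psi \in \cB\) and \(\|\psi-\psi_0\|_\infty<\delta\).
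\end{enumerate}
\end{theorem}

A polytope is a zonotope if and only if all its two-dimensional faces are centrally symmetric, and every centrally symmetric compact convex set in the plane is a zonoid, see \cite[Section~3.5]{Sch}. Since all faces of a polytope are exposed, we obtain the following dichotomy.

\begin{corollary}\label{cor: zonotope}
Assume Conditions~\ref{cond: basic} and \ref{cond: affine}, and let \(B(x_0)\) be injective for some \(x_0\). If \(F\) is a polytope, then the semigroup is \(C^{2,1}\)--smoothing if and only if \(F\) is a zonotope. If \(m=2\), then it is \(C^{2,1}\)--smoothing if and only if \(F\) is centrally symmetric. In both cases, failure means that \(T_t(\psi)\) has a logarithmic point for some \(\psi \in C_c^\infty\) and all small \(t>0\).
\end{corollary}

\subsection{Brownian Motion with Uncertain Drift}

\begin{condition}\label{cond: BM}
The set \(F \subset \bR^d\) is compact and convex, \(b(f,x) = f\), and \(a\) is the identity matrix \(I\).
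\end{condition}

In this case \(L(u,x) = AF^p\), where \(p = \nabla u(x)\) and \(A = \nabla^2u(x)\). For \((p,A) \in \bR^d \times \bS^d\) and \(r \in (0,1]\), we define
\begin{equation}\label{eq: R}
R(p,A,r) := \int_{r^2}^1 \nabla^3\big(\gamma_{sI} * h_F(p+A\,\cdot\,)\big)(0)\,ds, \qquad \s(F) := \sup_{|(p,A)|\leq 1,\ 0<r\leq 1} |R(p,A,r)|.
\end{equation}

\begin{theorem}\label{thm: BM}
Assume Condition~\ref{cond: BM} and let \(t>0\) be arbitrary.
\begin{enumerate}
\item[\textup{(i)}] If all exposed faces of \(F\) are centrally symmetric, then no \(T_t(\psi)\) with \(\psi \in \cB\) has a logarithmic point. Otherwise, \(T_t(\psi)\) has one for some \(\psi \in C_c^\infty\).
\item[\textup{(ii)}] If \(\s(F)<\infty\), then the semigroup is \(C^{2,1}\)--smoothing. Otherwise, there is a \(\psi \in C_b^\infty\) such that \(\nabla^2T_t(\psi)\) is not Lipschitz on \(\bR^d\).
\item[\textup{(iii)}] Unless \(F\) is a point, \(T_t(\psi) \notin C^3\) for some \(\psi \in C_c^\infty\).
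\end{enumerate}
\end{theorem}

\begin{example}\label{ex: lq}
If \(F=-F\) and \(h_F\) is of class \(C^{1,\alpha}\) away from the origin for some \(\alpha \in (0,1]\), then \(\s(F)<\infty\). Indeed, the substitution \(\lambda = s^{-1/2}\) gives
\[
R(p,A,r) = -2\int_1^{1/r} \Big(\int h_F(\lambda p + Az)\,\nabla^3\gamma_I(z)\,dz\Big) \frac{d\lambda}{\lambda}.
\]
Let \(|A| \leq 1\). The inner integral is bounded by \(\C\lambda|p|\), since \(h_F\) is even and Lipschitz while \(\nabla^3\gamma_I\) is odd. For \(p \neq 0\) it is also bounded by \(\C(\lambda|p|)^{-\alpha}\), since homogeneity yields
\[
|h_F(q+z) - h_F(q) - \langle \nabla h_F(q),z\rangle| \leq \C|q|^{-\alpha}|z|^{1+\alpha}, \qquad q \neq 0.
\]
The integral of the smaller bound against \(d\lambda/\lambda\) is bounded independently of \(p\).

Now let \(F\) be the unit ball of the \(\ell^k\)-norm. The above applies for \(1<k<\infty\), and Corollary~\ref{cor: zonotope} applies for \(k \in \{1,\infty\}\). Hence the semigroup is \(C^{2,1}\)--smoothing except when \(k=1\) and \(d\geq3\).
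\end{example}

In our last result the failure does not depend on a special choice of the data.

\begin{theorem}\label{thm: dense}
Let \(d \geq 3\), let \(F_0 \subset \bR^d\) be compact and convex, and let \(\delta>0\). There is a compact convex set \(Z=-Z \subset \{|z| \leq \delta\}\) such that the following holds under Condition~\ref{cond: BM} with \(F = F_0+Z\). For all \(t>0\) and \(\psi \in \cB\), the logarithmic points of \(T_t(\psi)\) are dense in the open set \(\{\det \nabla^2T_t(\psi) \neq 0\}\). This set is non-empty whenever \(\psi \not\equiv 0\) is continuous, non-negative and vanishes at infinity.
\end{theorem}

\begin{remark}
For \(d \geq 3\), the criteria in parts (i) and (ii) of Theorem~\ref{thm: BM} are different. On the complete metric space of compact convex sets \(F=-F\), with the Hausdorff distance, the function \(\s\) is lower semicontinuous. By Theorems~\ref{thm: BM} and \ref{thm: dense}, it is infinite on a dense set, and hence on a dense \(G_\delta\). The strictly convex bodies also form a dense \(G_\delta\). For \(F\) in the intersection there are no logarithmic points, and yet the semigroup is not \(C^{2,1}\)--smoothing.
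\end{remark}

\section{Proof of Theorem \ref{thm: expansion}}

Condition~\ref{cond: basic} is in force from now on. The constant \(\C\) may change from line to line. It may depend on \(t\) and on the coefficients, but not on \(x\) or \(\psi\). We write \(\mathcal{H}\) for the parabolic H\"older space \(H^{2+1/2,\,1+1/4}\) of \cite{LSU}. Its norm bounds \(w\), \(\partial_tw\), \(\nabla w\) and \(\nabla^2w\), the \(1/2\)-H\"older seminorms of \(\partial_t w\) and \(\nabla^2w\) for the distance \(|x|+|t|^{1/2}\), and the \(3/4\)-H\"older seminorm of \(\nabla w\) in time. The first lemma collects standard consequences of linear theory.

\begin{lemma}\label{lem: classical}
\quad
\begin{enumerate}
\item[\textup{(i)}] Every solution \(w \in C^{1,2}((0,\infty)\times\bR^d)\) of \eqref{eq: PDE} satisfies, for \(t>0\) and \(x \in \bR^d\),
\[
\|w\|_{\mathcal{H}([t/2,t]\times B_1(x))} \leq \C \sup\big\{|w(s,y)| \colon s \in [t/4,t],\ y \in B_2(x)\big\}.
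\]
\item[\textup{(ii)}] For every \(\psi \in \cB\), the function \(v(t,x) := T_t(\psi)(x)\) is such a solution.
\item[\textup{(iii)}] If \(\psi \in C_b^\infty\), then \(T_t(\psi) \to \psi\) in \(C^2_b\) as \(t \to 0\).
\end{enumerate}
\end{lemma}

\begin{proof}
We use the \(W^{1,2}_q\) and Schauder estimates for linear equations from \cite[Chapter~IV]{LSU}.

(i) We can write \(H(x,\nabla w) = \langle\beta,\nabla w\rangle\) with a Borel function \(\beta\) bounded by \(\|b\|_\infty\). The interior \(W^{1,2}_q\) estimate, for large \(q\), and Sobolev's embedding bound the parabolic \(1/2\)-H\"older norm of \(\nabla w\) on an intermediate cylinder. Since
\[
|H(x,p) - H(x',p')| \leq \C\big(|p-p'| + |p||x-x'|\big),
\]
the same bound holds for \(H(x,\nabla w)\). The interior Schauder estimate gives the claim.

(ii), (iii) First let \(\psi \in C^\infty_b\) and fix a horizon \(T\). Put \(u_0 := \psi\), and let \(u_{n+1} \in \mathcal{H}([0,T]\times\bR^d)\) solve
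\[
\partial_t u_{n+1} = \tfrac12\tr[a\nabla^2u_{n+1}] + H(x,\nabla u_n), \qquad u_{n+1}(0,\cdot) = \psi.
\]
The gradient bound for the fundamental solution gives
\[
\|(u_{n+1}-u_n)(t,\cdot)\|_{C^1_b} \leq \C_T\int_0^t (t-s)^{-1/2}\|(u_n-u_{n-1})(s,\cdot)\|_{C^1_b}\,ds.
\]
By iteration, \(u_n\) and \(\nabla u_n\) converge uniformly. In particular, the source terms are uniformly bounded. The estimates used in (i), now taken up to the initial time, bound \((u_n)\) in \(\mathcal{H}([0,T]\times\bR^d)\). Hence the limit \(w\) lies in this space and solves \eqref{eq: PDE}.

By It\^o's formula, \((w(t-s,X_s))_{s\leq t}\) is a supermartingale under every \(P \in \cR(x)\). It is a martingale if the drift is \(b(f^*(t-s,X_s),X_s)\), where \(f^*\) is a Borel maximizer in \(H(\cdot,\nabla w)\). Such a law exists by Girsanov's theorem. Thus \(w=v\), which proves (iii), and also (ii) for \(\psi \in C_b^\infty\).

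Let \(Q_x\) be the unique solution of the martingale problem for \((0,a)\) started at \(x\), see \cite[Theorem~7.2.1]{SV}. As in \cite{CN}, Girsanov's theorem shows that, up to time \(t\), the laws in \(\cR(x)\) have densities with respect to \(Q_x\), and these are bounded in \(L^2(Q_x)\). Therefore,
\[
|T_t(\psi)(x) - T_t(\phi)(x)|^2 \leq \C\, E^{Q_x}\big[|\psi-\phi|^2(X_t)\big], \qquad \psi,\phi \in \cB.
\]
Together with (i) and the Arzel\`a--Ascoli theorem, this shows that the set of \([-1,1]\)-valued Borel functions for which (ii) holds is closed under pointwise limits of sequences. It contains those in \(C_b^\infty\), so it contains all of them. Positive homogeneity finishes the proof.
\end{proof}

The next lemma reduces the modulus of the Hessian to a singular integral of a single convex function.

\begin{lemma}\label{lem: freezing}
Let \(t>0\), \(\psi \in \cB\), \(u = T_t(\psi)\) and \(x \in \bR^d\). Define
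\[
g(y) := \max_{f \in F}\Big\{\langle b(f,x),\nabla u(x)\rangle + \big\langle \nabla_x\langle b(f,x),\nabla u(x)\rangle, y\big\rangle\Big\}, \quad R(r) := \int_{r^2}^1 \nabla^3(\gamma_{sa(x)} * g)(0)\,ds.
\]
Then, for \(0<|y|\leq1\),
\[
\big|\nabla^2u(x+y) - \nabla^2u(x) - R(|y|)[y]\big| \leq \C\|\psi\|_\infty|y|.
\]
\end{lemma}

\begin{proof}
We may assume that \(x=0\) and \(\|\psi\|_\infty \leq 1\). Put \(p := \nabla u(0)\), \(A := \nabla^2u(0)\), \(\tau := \min(t/2,1)\), \(r := |y|\) and \(\Gamma_s\phi := \gamma_{sa(0)} * \phi\). For \(k \in \{2,3,4\}\), the operator \(\nabla^k\Gamma_s\) annihilates affine functions, and
\begin{equation}\label{eq: kernel}
\int |\nabla^k\gamma_{sa(0)}(z)|\,|z|^\theta\,dz \leq \C s^{(\theta-k)/2}, \qquad 0 \leq \theta \leq 2.
\end{equation}
By Lemma~\ref{lem: classical}, \(g\) is Lipschitz with constant \(\C\). Hence
\begin{equation}\label{eq: g}
\|\nabla^k\Gamma_sg\|_\infty \leq \C s^{(1-k)/2}.
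\end{equation}
The claim is now clear for \(r^2>\tau\), so let \(r^2 \leq \tau\). Duhamel's formula gives
\begin{equation}\label{eq: duhamel}
u = \Gamma_\tau v(t-\tau,\cdot) + \int_0^\tau \Gamma_sG_s\,ds,
\end{equation}
where
\[
G_s(z) := H\big(z,\nabla v(t-s,z)\big) + \tfrac12\tr\big[(a(z)-a(0))\nabla^2v(t-s,z)\big].
\]
The first term in \eqref{eq: duhamel} has third derivatives bounded by \(\C\). It remains to integrate
\[
D_s := \nabla^2\Gamma_sG_s(y) - \nabla^2\Gamma_sG_s(0).
\]

\emph{Step 1: \(s \leq r^2\).} By Lemma~\ref{lem: classical},
\[
|G_s(z) - G_s(z')| \leq \C\big(|z-z'| + |z'|\,|z-z'|^{1/2}\big).
\]
This justifies differentiating \eqref{eq: duhamel} twice under the integral. Taking \(z' \in \{0,y\}\) and using \eqref{eq: kernel}, we get \(|D_s| \leq \C(s^{-1/2} + rs^{-3/4})\). Therefore \(\int_0^{r^2}|D_s|\,ds \leq \C r\).

\emph{Step 2: \(r^2 \leq s \leq \tau\).} With \(\rho := |z|+s^{1/2}\), Lemma~\ref{lem: classical} yields
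\[
|\nabla v(t-s,z) - p - Az| \leq \C\rho^{3/2}, \qquad |\nabla^2v(t-s,z) - A| \leq \C\rho^{1/2}.
\]
Expanding \(b(f,\cdot)\) and \(a\) to first order, uniformly in \(f\), we obtain
\[
G_s(z) = g(z) + \tfrac12\sum_{i=1}^d z_i\tr[\partial_ia(0)A] + E_s(z), \qquad |E_s(z)| \leq \C\rho^{3/2}.
\]
For \(|z|\geq1\) this bound holds simply because all terms grow at most linearly. The linear term does not contribute to \(D_s\). Since \(r \leq s^{1/2}\), \eqref{eq: kernel} gives \(|\nabla^3\Gamma_sE_s| \leq \C s^{-3/4}\) on the segment \([0,y]\). By Taylor's formula and \eqref{eq: g} with \(k=4\),
\[
\big|D_s - \nabla^3\Gamma_sg(0)[y]\big| \leq \C\big(rs^{-3/4} + r^2s^{-3/2}\big).
\]
The integral of the right-hand side over \([r^2,\tau]\) is at most \(\C r\). Finally, the part of \(R(r)\) that comes from \([\tau,1]\) is bounded by \eqref{eq: g}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: expansion}]
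By \eqref{eq: g}, we have \(|R(r)| \leq \C\|\psi\|_\infty\log(1/r)\), which gives \eqref{eq: loglip}. The functions \(g_s(z) := s^{-1/2}(g(s^{1/2}z) - g(0))\) are uniformly Lipschitz and vanish at the origin. As \(s \to 0\), they converge pointwise to the directional derivative of \(g\) at the origin. Since \(g\) is the maximum of a compact family of affine functions, this derivative is the maximum of the linear parts of those members that are maximal at the origin. That is, it equals \(h_{L(u,x)}\). By scaling and dominated convergence,
\[
s\,\nabla^3(\gamma_{sa(x)} * g)(0) = \nabla^3(\gamma_{a(x)} * g_s)(0) \to \Sk_{a(x)}(L(u,x)).
\]
Hence \(R(r)/(2\log(1/r)) \to \Sk_{a(x)}(L(u,x))\) as \(r \to 0\), and Lemma~\ref{lem: freezing} gives \eqref{eq: expansion}.
\end{proof}

\section{Proof of Theorems \ref{thm: affine} and \ref{thm: dense}}

Let \(L \subset \bR^m\) be compact and convex, and let \(M \in \bR^{m\times d}\) be surjective. Since \(h_{M^*L}(y) = h_L(My)\), we have
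\begin{equation}\label{eq: transform}
\Sk_c(M^*L)[y,y,y] = \Sk_{McM^*}(L)[My,My,My], \qquad c \in \bS^d_{++}.
\end{equation}
In particular, \(\Sk_c(M^*L) = 0\) if and only if \(\Sk_{McM^*}(L) = 0\).

\begin{lemma}[cf.\ \cite{Al,SS}]\label{lem: rigidity}
If \(\Sk_c(L) = 0\) for all \(c \in \bS^m_{++}\), then \(L\) is centrally symmetric.
\end{lemma}

\begin{proof}
The function \(U(c,z) := (\gamma_c * h_L)(z)\) is smooth, and its derivative with respect to \(c\) in the direction \(N \in \bS^m\) is \(\frac12\tr[N\nabla_z^2U]\). Hence \(\nabla_z^kU(\cdot,0) \equiv 0\) implies \(\nabla_z^{k+2}U(\cdot,0) \equiv 0\). Starting from \(k=3\), we see that all derivatives of \(U(I,\cdot)\) of odd order at least three vanish at the origin. As \(U(I,\cdot)\) extends to an entire function, its odd part is a linear function \(\langle l,\cdot\rangle\). Convolution with \(\gamma_I\) preserves parity, fixes linear functions, and is injective on continuous functions of linear growth. So the odd part of \(h_L\) is \(\langle l,\cdot\rangle\), which means that \(L-l = -(L-l)\).
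\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: affine}]
For \(u \in C^2_b\), put \(\xi_u := B^*\nabla u \colon \bR^d \to \bR^m\) and let \(M_u\) be the Jacobian matrix of \(\xi_u\).

(i) Let \(u = T_t(\psi)\). Up to an affine function, the function \(g\) from Lemma~\ref{lem: freezing} equals \(y \mapsto h_F(\xi_u(x) + M_u(x)y)\). By \eqref{eq: zonoid}, it is therefore the sum of an affine function and a \(\mu\)-integral of functions
\[
\phi(y) = |k+\langle w,y\rangle|, \qquad k \in \bR,\ w \in \bR^d,\ |w| \leq \C\|\psi\|_\infty.
\]
Those with \(w=0\) do not contribute to \(R(r)\). Let \(w \neq 0\) and \(\kappa := \langle w,a(x)w\rangle\). Let \(\Phi(s,z)\) be the solution of \(\partial_s\Phi = \frac12\partial_z^2\Phi\) obtained by convolving \(|z|\) with the one-dimensional heat kernel. Then \((\gamma_{sa(x)} * \phi)(y) = \Phi(\kappa s,k+\langle w,y\rangle)\). Since \(\partial_z^3\Phi = 2\partial_s\partial_z\Phi\),
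\[
\int_{r^2}^1\nabla^3(\gamma_{sa(x)} * \phi)(0)\,ds = \frac{2}{\kappa}\big(\partial_z\Phi(\kappa,k) - \partial_z\Phi(\kappa r^2,k)\big)\,w^{\otimes3}.
\]
As \(|\partial_z\Phi| \leq 1\), the norm of this tensor is at most \(4|w|^3/\kappa \leq \C|w|\). Integration against \(\mu\) gives \(|R(r)| \leq \C\|\psi\|_\infty\), uniformly in \(x\) and \(r\). The claim follows from Lemma~\ref{lem: freezing} and the bound on \(\nabla^2u\).

(ii) Choose \(\xi \in \bR^m\) such that \(F^\xi\) is not centrally symmetric. By Lemma~\ref{lem: rigidity}, the open set
\[
O := \{c \in \bS^m_{++} \colon \Sk_c(F^\xi) \neq 0\}
\]
is non-empty. Write \(B_0 := B(x_0)\) and \(a_0 := a(x_0)\). Since \(B_0\) is injective, there are \(p \in \bR^d\) and \(G \in \bS^d_{++}\) with \(B_0^*p = \xi\) and \(B_0^*GB_0 \in O\). The symmetric matrix
\[
A := a_0^{-1/2}\big(a_0^{1/2}Ga_0^{1/2}\big)^{1/2}a_0^{-1/2}
\]
satisfies \(Aa_0A = G\). For \(\eta>0\), take \(\psi_0 \in C_c^\infty\) with \(\nabla\psi_0(x_0) = \eta p\) and \(\nabla^2\psi_0(x_0) = A\). Then \(M_{\psi_0}(x_0) \to B_0^*A\) as \(\eta \to 0\). We can thus fix \(\eta\) so small that the pair \((u,x) = (\psi_0,x_0)\) satisfies
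\begin{equation}\label{eq: bad}
\xi_u(x) = \eta\xi, \qquad M_u(x)a(x)M_u(x)^* \in O.
\end{equation}

The second relation forces \(M_u(x)\) to be surjective, so \(\xi_{\psi_0}\) is a submersion at \(x_0\). Consequently, every map that is sufficiently \(C^1\)-close to \(\xi_{\psi_0}\) takes the value \(\eta\xi\) in any prescribed neighborhood of \(x_0\). As \(O\) is open, \(\psi_0\) has an open neighborhood \(\mathcal{U}\) in \(C^2_b\) such that every \(u \in \mathcal{U}\) satisfies \eqref{eq: bad} at some point \(x\). At such a point, \(L(u,x)\) is a translate of \(M_u(x)^*F^\xi\), and \eqref{eq: transform} gives \(\Sk_{a(x)}(L(u,x)) \neq 0\).

By Theorem~\ref{thm: expansion}, \(T_t(\psi)\) therefore has a logarithmic point whenever \(t>0\) and \(T_t(\psi) \in \mathcal{U}\). Lemma~\ref{lem: classical}(iii) shows that \(T_t(\psi_0) \in \mathcal{U}\) for small \(t\). Finally, for \(t>0\), the map \(T_t\) is \(1\)-Lipschitz for the supremum norm and sends bounded sets to bounded subsets of \(C^{2,1/2}_b\). By interpolation, it is continuous from \(\cB\) to \(C^2_b\), which provides \(\delta\).
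\end{proof}

For Theorem~\ref{thm: dense} we need a face whose skewness survives every invertible linear map.

\begin{lemma}\label{lem: triangle}
Every non-degenerate triangle \(L \subset \bR^d\) satisfies \(\Sk_I(L) \neq 0\).
\end{lemma}

\begin{proof}
By translation invariance and \eqref{eq: transform}, we may assume that \(d=2\). Let \(l_1,l_2,l_3>0\) be the side lengths and let \(\zeta_j = e^{i\theta_j}\) be the outer normals. The function \(h(\theta) := h_L(\cos\theta,\sin\theta)\) satisfies \(h''+h = \sum_j l_j\delta_{\theta_j}\). In polar coordinates we get, with a constant \(c_0>0\),
\[
(\partial_1+i\partial_2)^3(\gamma_I * h_L)(0) = \int (z_1+iz_2)^3h_L(z)\gamma_I(z)\,dz = c_0\int_0^{2\pi}h(\theta)e^{3i\theta}\,d\theta = -\frac{c_0}{8}\sum_{j=1}^3 l_j\zeta_j^3.
\]
Since the boundary of \(L\) closes up, \(\sum_j l_j\zeta_j = 0\). Conjugation gives \(\sum_j l_j\zeta_j^{-1} = 0\). If \(\Sk_I(L)\) were zero, we would thus have
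\[
\sum_{j=1}^3 (l_j\zeta_j^{-1})(\zeta_j^2)^k = 0, \qquad k=0,1,2.
\]
No two sides are parallel, so the numbers \(\zeta_j^2\) are distinct and their Vandermonde matrix is invertible. This contradicts \(l_j>0\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: dense}]
Let \(K := \conv\{\pm e_1,\pm e_2,\pm e_3\}\), and let \(U_1,U_2,\dots\) be independent Haar distributed orthogonal matrices. Put
\[
Z := \sum_{n=1}^\infty \delta 2^{-n}U_nK, \qquad p_n := U_n(e_1+e_2+e_3)/\sqrt3.
\]
The set \(Z=-Z\) is compact, convex and contained in \(\{|z|\leq\delta\}\). A support function is differentiable almost everywhere, so the exposed face of a compact convex set is a point in almost every direction. Hence, almost surely, \((p_n)\) is dense in the unit sphere, and \(F_0^{p_n}\) and \((U_kK)^{p_n}\) are points for all \(n\) and all \(k \neq n\). Fix such a realization. The exposed face of a sum is the sum of the exposed faces. Thus \(F^{p_n}\) is a translate of the triangle \(\delta2^{-n}U_n\conv\{e_1,e_2,e_3\}\).

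Let \(u = T_t(\psi)\), and let \(V\) be a non-empty open subset of \(\{\det\nabla^2u \neq 0\}\). Then \(\nabla u(V)\) is open, so there are \(x \in V\) and \(n\) such that \(\nabla u(x)\) is a positive multiple of \(p_n\). The set \(L(u,x) = \nabla^2u(x)F^{p_n}\) is a non-degenerate triangle. By Lemma~\ref{lem: triangle} and Theorem~\ref{thm: expansion}, \(x\) is a logarithmic point.

Finally, let \(\psi \not\equiv 0\) be continuous, non-negative and vanishing at infinity. Choosing a constant drift shows that \(u>0\). Since the drifts are bounded, \(u\) vanishes at infinity. Choose \(\rho\) such that \(u \leq u(0)/2\) on \(\partial B_\rho(0)\). If \(|q|<u(0)/(2\rho)\), then the maximum of \(u-\langle q,\cdot\rangle\) over the closed ball is attained in its interior. Hence the range of \(\nabla u\) contains a ball, and Sard's theorem shows that \(\det\nabla^2u\) does not vanish identically.
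\end{proof}

\section{Proof of Theorem \ref{thm: BM}}

In this section Condition~\ref{cond: BM} holds. Under each \(P \in \cR(0)\) we have \(X = W + \int_0^\cdot\beta_s\,ds\), where \(W\) is a Brownian motion for the canonical filtration and \(\beta\) is \(F\)-valued. In particular, each moment of \(X_s\) is bounded uniformly in \(P\) and locally uniformly in \(s\).

To produce singularities at an arbitrary time, we must prescribe the gradient and the Hessian of \(T_t(\psi)\) at a point. We do so by a degree argument.

\begin{proposition}\label{prop: jets}
For every \(t>0\) there are a finite-dimensional space \(\mathcal{V} \subset C_c^\infty\) and a constant \(\C\) such that, for every \((p,A) \in \bR^d\times\bS^d\), some \(\psi \in \mathcal{V}\) satisfies
\[
\nabla T_t(\psi)(0) = p, \qquad \nabla^2T_t(\psi)(0) = A, \qquad \|\psi\|_\infty \leq \C|(p,A)|.
\]
\end{proposition}

\begin{proof}
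For \(z = (q,M) \in \bR^d\times\bS^d\), let \(\phi_z(x) := \langle q,x\rangle + \frac12\langle x,Mx\rangle\). Fix \(\chi \in C_c^\infty(\bR^d;[0,1])\) with \(\chi=1\) on \(B_1(0)\). Put \(\phi^n_z := \chi(\cdot/n)\phi_z\) for \(n \in \N\), \(\phi_z^\infty := \phi_z\), and
\[
w^n_z(s,x) := \sup_{P \in \cR(0)}E^P\big[\phi^n_z(x+X_s)\big].
\]
By the moment bounds, \(w_z^n\) depends continuously on \((n,z) \in (\N\cup\{\infty\})\times\bR^d\times\bS^d\) for the topology of locally uniform convergence. By Lemma~\ref{lem: classical} and the Arzel\`a--Ascoli theorem, \(w_z^\infty\) is a classical solution of \eqref{eq: PDE} at positive times, and
\[
J_n(z) := \big(\nabla w_z^n(t,0),\nabla^2w_z^n(t,0)\big)
\]
is jointly continuous in \((n,z)\). Each \(J_n\) is positively homogeneous. In Steps 1--3 we write \(w := w_z^\infty\).

\emph{Step 1: If \(M \leq 0\), then \(w(s,\cdot)\) is concave.} Let \(P \in \cR(0)\), and let \(\hat\beta\) be the optional projection of \(\beta\) on the filtration of \(W\). It is \(F\)-valued because \(F\) is convex. Future increments of \(W\) are independent of the canonical past, so the conditional expectation of \(X_s\) given \(W\) is \(W_s+\int_0^s\hat\beta_r\,dr\). By Jensen's inequality,
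\[
E^P\big[\phi_z(x+X_s)\big] \leq E^P\Big[\phi_z\Big(x+W_s+\int_0^s\hat\beta_r\,dr\Big)\Big].
\]
Conversely, let \(\beta\) be an \(F\)-valued progressive process on the Wiener space. Projecting \(\beta\) on the filtration of \(W+\int_0^\cdot\beta_r\,dr\) shows that the law of this process belongs to \(\cR(0)\). Hence \(w(s,x)\) is the supremum of \(E[\phi_z(x+W_s+\int_0^s\beta_r\,dr)]\) over the convex set of these \(\beta\). This expectation is jointly concave in \((x,\beta)\), and the claim follows.

\emph{Step 2: If \(M \leq 0\) and \(M \neq 0\), then \(\Delta w(t,0)<0\).} By Step 1, the continuous function \(\zeta := -\Delta w\) satisfies \(|\nabla^2w| \leq \zeta\). The function \(h_F(\nabla w)\) is locally Lipschitz in space, and its gradient is bounded almost everywhere by \(\kappa\zeta\), where \(\kappa := \max_{f \in F}|f|\). So this gradient equals \(\zeta V\) for a bounded measurable vector field \(V\). Applying \(-\Delta\) to \eqref{eq: PDE}, we get
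\[
\partial_s\zeta = \tfrac12\Delta\zeta - \operatorname{div}(\zeta V)
\]
in the sense of distributions. As \(\zeta V\) is locally bounded, the local energy estimate for the heat equation gives \(\nabla\zeta \in L^2_{\mathrm{loc}}\). Non-negative weak solutions of such an equation satisfy the parabolic Harnack inequality \cite{AS}. Thus \(\zeta(t,0)=0\) would imply \(\zeta=0\) on \((0,t)\times\bR^d\). Then \(w(s,\cdot)\) would be affine for \(0<s<t\), and so would be its limit \(\phi_z\) as \(s \to 0\). This contradicts \(M \neq 0\).

\emph{Step 3: If \(J_\infty(z) = -\lambda z\) with \(\lambda \geq 0\), then \(z=0\).} The function
\[
w(t,x) - \phi_z(x) = \sup_{P \in \cR(0)} E^P\big[\langle q+Mx,X_t\rangle + \tfrac12\langle X_t,MX_t\rangle\big]
\]
is convex in \(x\). Hence \(-\lambda M = \nabla^2w(t,0) \geq M\), so that \(M \leq 0\) and \(\Delta w(t,0) = -\lambda\tr M \geq 0\). Step 2 gives \(M=0\). But then \(w(t,x) = \langle q,x\rangle + th_F(q)\), so \(q = -\lambda q\) and \(q=0\).

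\emph{Step 4: Conclusion.} By Step 3, we have \((1-\theta)z+\theta J_\infty(z) \neq 0\) for \(|z|=1\) and \(\theta \in [0,1]\). By compactness, the same holds for \(J_n\) with some finite \(n\). So the Brouwer degree of \(J_n\) on the unit ball equals one at the origin, and hence at every point of the open ball of radius \(\min_{|z|=1}|J_n(z)|>0\). This ball is therefore contained in the image of the unit ball. By homogeneity, the proposition holds with \(\mathcal{V} := \{\phi^n_z \colon z \in \bR^d\times\bS^d\}\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: BM}]
(i) If all exposed faces are centrally symmetric, then so are all sets \(AF^p\), and Theorem~\ref{thm: expansion} excludes logarithmic points. Otherwise, Lemma~\ref{lem: rigidity} provides \(p\) and \(c \in \bS^d_{++}\) with \(\Sk_c(F^p) \neq 0\). For \(A := c^{1/2}\), \eqref{eq: transform} gives \(\Sk_I(AF^p) \neq 0\). With \(\psi\) from Proposition~\ref{prop: jets}, the origin is a logarithmic point of \(T_t(\psi)\).

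(ii) The tensor \(R(r)\) of Lemma~\ref{lem: freezing} equals \(R(\nabla u(x),\nabla^2u(x),r)\) from \eqref{eq: R}. The map \(R(\cdot,\cdot,r)\) is continuous and positively homogeneous. If \(\s(F)<\infty\), then \(|R(r)| \leq \C\s(F)\|\psi\|_\infty\), and the semigroup is \(C^{2,1}\)--smoothing.

Suppose that \(\s(F)=\infty\). Choose \(|(p_n,A_n)| \leq 1\), \(r_n \in (0,1]\) and \(\delta_n>0\) such that \(|R(p,A,r_n)| \geq n\) whenever \(|(p,A)-(p_n,A_n)| \leq \delta_n\). Let \(\psi_n \in \mathcal{V}\) correspond to \((p_n,A_n)\) by Proposition~\ref{prop: jets}. These functions are supported in one ball \(B_\rho(0)\), and they are bounded in every \(C^k_b\). For an increasing sequence \(D_n \geq 2\rho+2\), put
\[
x_n := (D_1+\dots+D_n)e_1, \qquad \psi := \sum_{n=1}^\infty\psi_n(\cdot-x_n) \in C_b^\infty, \qquad u := T_t(\psi).
\]
The supports of the summands are disjoint, and \(\psi(x_n+\cdot) = \psi_n\) on \(B_{D_n-\rho}(0)\). Markov's inequality gives
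\[
|u(x_n+\cdot) - T_t(\psi_n)| \leq \C/D_n \quad \text{on } B_1(0).
\]
By Lemma~\ref{lem: classical}, both functions are bounded in \(C^{2,1/2}_b\). None of these bounds depends on \(n\) or on the sequence \((D_n)\). By interpolation, we can therefore choose the \(D_n\) so large that \((\nabla u(x_n),\nabla^2u(x_n))\) is within distance \(\delta_n\) of \((p_n,A_n)\) for every \(n\). For a suitable coordinate vector \(e_i\), Lemma~\ref{lem: freezing} now gives
\[
|\nabla^2u(x_n+r_ne_i) - \nabla^2u(x_n)| \geq \big(n/\sqrt d - \C\big)r_n.
\]
Hence \(\nabla^2u\) is not Lipschitz.

(iii) If \(F\) is not a point, there is a unit vector \(e\) with \(h_F(e)+h_F(-e)>0\). Take \(\psi\) from Proposition~\ref{prop: jets} for \(p=0\) and \(A = ee^*\), and put \(v(s,\cdot) := T_s(\psi)\). Then
\[
h_F(\nabla v(t,\lambda e)) = h_F(\lambda e) + o(|\lambda|), \qquad \lambda \to 0,
\]
so \(h_F(\nabla v(t,\cdot))\) is not differentiable at the origin.

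On the other hand, \(\partial_tv(t,\cdot)\) is continuously differentiable. Indeed, for \(0<\varepsilon<t\), the quotients \(v_\varepsilon(s,x) := (v(s+\varepsilon,x)-v(s,x))/\varepsilon\) are uniformly bounded on \([t/2,t]\times\bR^d\) by Lemma~\ref{lem: classical}. Since \(h_F\) is Lipschitz, they solve \(\partial_sv_\varepsilon = \frac12\Delta v_\varepsilon + \langle\beta_\varepsilon,\nabla v_\varepsilon\rangle\) with uniformly bounded \(\beta_\varepsilon\). The interior \(W^{1,2}_q\) estimate bounds \(v_\varepsilon(t,\cdot)\) in \(C^{1,1/2}_b\), and this bound passes to the limit \(\varepsilon \to 0\).

It follows that \(\Delta v(t,\cdot) = 2\partial_tv(t,\cdot) - 2h_F(\nabla v(t,\cdot))\) is not differentiable at the origin. Therefore \(T_t(\psi) \notin C^3\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Al} S. Alesker. On \(GL_n(\bR)\)-invariant classes of convex bodies. \emph{Mathematika} 50 (2003), 57--61.

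\bibitem{AW} J. Andersson and G. S. Weiss. Cross-shaped and degenerate singularities in an unstable elliptic free boundary problem. \emph{J. Differential Equations} 228 (2006), 633--640.

\bibitem{AS} D. G. Aronson and J. Serrin. Local behavior of solutions of quasilinear parabolic equations. \emph{Arch. Rational Mech. Anal.} 25 (1967), 81--122.

\bibitem{CDS} L. Caffarelli, D. De Silva and O. Savin. Two-phase anisotropic free boundary problems and applications to the Bellman equation in 2D. \emph{Arch. Ration. Mech. Anal.} 228 (2018), 477--493.

\bibitem{CS} L. A. Caffarelli and U. Stefanelli. A counterexample to \(C^{2,1}\) regularity for parabolic fully nonlinear equations. arXiv:math/0701769.

\bibitem{CE} Z. Chen and L. Epstein. Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica} 70 (2002), 1403--1443.

\bibitem{C24} D. Criens. Stochastic optimal control problems with measurable coefficients and unbounded drift. arXiv:2404.17236.

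\bibitem{CN} D. Criens and L. Niemann. A class of multidimensional nonlinear diffusions with the Feller property. arXiv:2205.15692.

\bibitem{CN1d} D. Criens and L. Niemann. Markov selections and Feller properties of nonlinear diffusions. arXiv:2205.15200.

\bibitem{FR} X. Fern\'andez-Real. Bellman equations with sub-Lipschitz Hessians. arXiv:2607.11618.

\bibitem{IMN} E. Indrei, A. Minne and L. Nurbekyan. Regularity of solutions in semilinear elliptic theory. arXiv:1601.05219.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{Ruf} J. Ruf. One-dimensional Feynman--Kac regularity under the Engelbert--Schmidt conditions. arXiv:2608.29854.

\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

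\bibitem{SS} R. Schneider and F. E. Schuster. Rotation invariant Minkowski classes of convex bodies. \emph{Mathematika} 54 (2007), 1--13. arXiv:1207.7286.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

\end{thebibliography}

\end{document}
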